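# At Most Five Students per Teacher Neuron Slow Down Over-Parameterized Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

When several ReLU student neurons share one teacher neuron, gradient descent (GD) reduces the loss only at rate $t^{-3}$ (Xu and Du, 2023). We determine the configuration of neurons that produces this rate. Suppose that GD converges to a minimizer at which the students divide the teacher neurons among themselves. For any number of teacher and student neurons, we prove that the angular errors, multiplied by $t$, converge. For almost every initialization, the limit is a stable critical point of an explicit cubic energy.

Our main result describes these critical points at balanced minimizers, under a mild lower bound on the dimension. *However many students share a teacher neuron, at most five remain at angle $\Theta(1/t)$ from it.* These students form a simplex whose vertices are the centers of mutually tangent balls, and all other students converge faster. The number five is attained. In the setting of Xu and Du, as the initialization scale and step size tend to zero, the simplex becomes regular and the leading constant of the loss approaches one of four explicit values.

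## 1 Introduction

Extra neurons help gradient descent reach a global minimum, but they make the final approach slow. Xu and Du (2023) proved this for a single ReLU teacher neuron. One student converges linearly, whereas $n\ge2$ students converge at rate $t^{-3}$. They traced the slow rate to the differences between students, and showed that training keeps these differences from degenerating.

This leaves open what the students actually do. They are exchangeable at initialization, and their norms become balanced. One might therefore expect them to shrink toward the teacher as a symmetric cloud and to share the error equally. We prove that the symmetry breaks:

> *At most five students per teacher neuron are responsible for the slow rate.*

Let the teacher be $f^*(x)=\sum_{a=1}^m[v_a^\top x]_+$, where $v_1,\dots,v_m\in\mathbb R^d$ are nonzero and pairwise linearly independent. We consider three parameterizations of a student with $n$ neurons:

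$$
\text{(M1)}\ \ f=\sum_i[w_i^\top x]_+,\qquad
\text{(M2)}\ \ f=\sum_i\|w_i\|\,[w_i^\top x]_+,\qquad
\text{(M3)}\ \ f=\sum_i\alpha_i[w_i^\top x]_+ .
$$

Model (M1) is that of Xu and Du. Model (M3) trains both layers. Model (M2) ties the two layers together, as in Li, Ma and Zhang (2020) and Zhou, Ge and Jin (2021). Writing $\mathbf w$ for all trainable parameters, we study

$$
L(\mathbf w)=\tfrac12\,\mathbb E_{x\sim\mathcal N(0,I)}\big(f(x)-f^*(x)\big)^2,\qquad
\mathbf w(t+1)=\mathbf w(t)-\eta\nabla L(\mathbf w(t)).
$$

**Theorem 1 (Five Slow Neurons, Informal).** *Consider (M2), with any $m$ and $n$, a small step size and a dimension that is not too small. For almost every initialization, if GD converges to a minimizer at which the students divide the teacher neurons among themselves, then each shared teacher neuron has between two and five students at angle $\Theta(1/t)$. Its other students are at angle $o(1/t)$. The rescaled errors of the slow students converge to the centers of mutually tangent balls. For $m=1$ and small Gaussian initialization, the convergence hypothesis holds with high probability.*

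**Theorem 2 (Leading Constant, Informal).** *Consider (M1) with one teacher neuron $v$, $n\ge2$ students and small Gaussian initialization. With high probability there is $k\in\{2,3,4,5\}$ such that the following holds, up to errors that vanish with the initialization scale and step size. The rescaled errors of $k$ students converge to a regular simplex, those of the other $n-k$ students converge to its center, and*

$$
\lim_{t\to\infty}(\eta t)^3L(\mathbf w(t))=c_k\frac{\|v\|^2}{n^2},\qquad
c_k=\frac{4\pi^2}{3}k\lambda_k^2,\qquad
\lambda_k=\frac{1}{k\big(\sqrt{2k/(k-1)}-1\big)} .
$$

| $k$ | Shape | $\eta t\times$ angle of a slow student | $c_k$ |
|---|---|---|---|
| 2 | segment | 3.142 | 6.580 |
| 3 | triangle | 2.861 | 8.185 |
| 4 | tetrahedron | 2.482 | 8.211 |
| 5 | four-dimensional simplex | 2.162 | 7.793 |

Two features of these results deserve emphasis.

- Earlier results for these networks bound the order of the loss. To our knowledge, these are the first to identify the limiting geometry and the leading constant.
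- The bound five is independent of the width, the teacher and the way in which the students divide each teacher neuron. It does not grow with the dimension.

For $m\ge2$, our results describe how GD converges and do not assert global convergence. For (M1) and (M3), we classify the limit only at or near balanced minimizers. We do not determine the probability of each value of $k$.

### 1.1 Related Works

The closest work is Xu and Du (2023). For (M1) and $m=1$, they prove an $O(t^{-3})$ bound for GD and an $\Omega(t^{-3})$ bound for gradient flow. Zhu, Liu and Cevher (2025) extend the upper bound to several teacher neurons. Zhou, Ge and Jin (2021) prove local convergence for general teachers, and Safran, Yehudai and Shamir (2021) show that over-parameterization destroys local strong convexity. Davis, Drusvyatskiy and Jiang (2024) separate fast and slow directions to design adaptive step sizes, including for $m=1$, $n=2$. We use a similar separation.

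Other work studies how students specialize. Li, Li, Wu and Wang (2026) analyze two students learning two teacher neurons. Wang (2026) shows how the scales of duplicate students decide which of them acquires a feature. We study students that continue to share a feature.

Simplices also minimize certain attractive–repulsive interaction energies (Lim and McCann, 2019; Davies, Lim and McCann, 2021). There the simplex fills the ambient space, so its number of vertices grows with the dimension. Our energy has an additional term coming from the teacher. We must also treat all second-order critical points, since GD need not find the global minimum of this energy.

**Paper Organization.** Section 2 explains the ideas, and Section 3 defines the energy. Section 4 reduces the dynamics to its stable critical points. Section 5 classifies these points and states the formal theorems. The appendices contain the remaining proofs.

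## 2 Technical Overview

**Rescaling by Time.** Near a minimizer, the loss is quadratic in some directions and cubic in the others. If $z$ denotes the cubic directions, then $\xi_t=\eta t\,z_t$ performs a perturbed gradient descent, with step size $1/t$, on a cubic function minus $\frac12\|\xi\|^2$. We prove convergence by the Łojasiewicz method (Absil, Mahony and Andrews, 2005). An invariant cone excludes unstable limits, in the spirit of Lee et al. (2019) and Panageas, Piliouras and Wang (2019).

**Equilibrium Stresses.** The main difficulty is to classify the stable critical points for arbitrarily many neurons with arbitrary masses. We write the first-order condition as an equilibrium of stresses on the complete graph, as in rigidity theory (Connelly, 1982). Moving one neuron into an unused dimension, a device familiar from low-rank semidefinite programming (Burer and Monteiro, 2005), shows that the total stress at each vertex is nonnegative. A weighted identity then forces every individual stress to vanish. This produces the tangent balls.

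**Why Five.** For $k$ tangent balls, the Hessian yields a diagonal quadratic form in the variations of the radii. Its nonnegativity and the equilibrium equations imply $k-3\le\sqrt{k+1}$, which means $k\le5$.

## 3 Preliminaries

**Notations.** We write $\bar v=v/\|v\|$ and assume $d\ge3$. The *effective neuron* $W_i$ is $w_i$, $\|w_i\|w_i$ or $\alpha_iw_i$ in (M1), (M2) or (M3), respectively. On the null set where some $w_i=0$, the update may be defined arbitrarily.

**Definition 3 (Regular and Balanced Minimizers).** A *regular minimizer* is a parameter for which the students split into *clusters* $I_1,\dots,I_m$ such that each $W_i$ with $i\in I_a$ is a positive multiple of $v_a$, and $\sum_{i\in I_a}W_i=v_a$. In (M3) we also require $\alpha_i>0$. Near such a point, for $i\in I_a$, put

$$
h_i=\langle W_i,\bar v_a\rangle,\qquad u_i=W_i/h_i-\bar v_a\in v_a^\perp,\qquad g_i=\|w_i\|^2 .
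$$

The minimizer is *balanced* if $g_i/h_i$ is constant on each cluster.

We call $h_i$ the *mass* of student $i$. If $\theta_i$ is its angle to $v_a$, then $\|u_i\|=\tan\theta_i$. Every regular minimizer of (M2) is balanced. In (M1), balance means equal masses within each cluster. In (M3), it holds when $\alpha_i=\|w_i\|$ for all $i$.

**Closed Form Expressions.** If $W$ and $V$ form the angle $\theta$, then (Cho and Saul, 2009; Safran and Shamir, 2018)

$$
\Upsilon(W,V):=\mathbb E\,[W^\top x]_+[V^\top x]_+=\tfrac12\langle W,V\rangle+\tfrac1{2\pi}N(W,V),\tag{1}
$$

where $N(W,V)=\|W\|\|V\|(\sin\theta-\theta\cos\theta)$. Moreover,

$$
\nabla_W\Upsilon(W,V)=\tfrac1{2\pi}\big((\pi-\theta)V+\|V\|\sin\theta\,\bar W\big)=\tfrac12V+O(\theta^2\|V\|).\tag{2}
$$

**Definition 4 (Profile Energy).** Fix positive numbers $h_i,g_i$, $i\in I$, and let $H=\sum_ih_i$. On configurations $U=(U_i)_{i\in I}$ in $\mathbb R^{d-1}$ satisfying $\sum_ih_iU_i=0$, define

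$$
E_h(U)=\sum_{i<j}h_ih_j\|U_i-U_j\|^3-H\sum_ih_i\|U_i\|^3,\qquad
F_{h,g}(U)=\tfrac13E_h(U)-\tfrac12\sum_ig_i\|U_i\|^2 .
$$

These functions are $C^2$. A critical point of $F_{h,g}$ on this space is *stable* if its Hessian is positive semidefinite.

**Lemma 5.** $E_h(U)\ge2\sum_ih_i^2\|U_i\|^3$.

*Proof.* Since $\sum_ih_iU_i=0$, we have $E_h=\frac12\sum_{i,j}h_ih_j\varphi(U_i,U_j)$, where

$$
\varphi(p,q)=\|p-q\|^3-\|p\|^3-\|q\|^3+3(\|p\|+\|q\|)\langle p,q\rangle .
$$

For fixed norms and $\ell=\|p-q\|$, this equals $\ell^3-\frac32(\|p\|+\|q\|)\ell^2$ plus a constant. It is nonincreasing for $\ell\le\|p\|+\|q\|$ and vanishes at that endpoint. Hence $\varphi\ge0$. The diagonal terms $\varphi(p,p)=4\|p\|^3$ give the bound. ∎

## 4 Proof Overview: Self-Similar Convergence

### 4.1 Fast and Slow Coordinates

The regular minimizers with given clusters form a smooth manifold $\mathcal M$. At $\mu\in\mathcal M$, consider the displacements

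$$
\delta w_i=\|w_i\|\hat u_i,\qquad \hat u_i\perp v_a\ \ (i\in I_a),\qquad \sum_{i\in I_a}h_i\hat u_i=0,
$$

with $\delta\alpha_i=0$ in (M3). They are normal to $\mathcal M$ and form the *slow space*. Its orthogonal complement within the normal space is the *fast space*.

Choose smooth orthonormal frames $J_z,J_y$ of these two spaces, and write nearby parameters as

$$
\mathbf w=\mu+J_z(\mu)z+J_y(\mu)y .
$$

We identify $\mu$ with its coordinates in a chart. The vector $z$ determines $\hat u$ linearly, and $\|z\|^2=\sum_ig_i(\mu)\|\hat u_i\|^2$. Set

$$
\rho=\|(z,y)\|,\qquad \tau=\|y\|+\rho^2,
$$
$$
P_\mu(z)=\frac1{6\pi}\sum_aE_{h(\mu)}\big((\hat u_i)_{i\in I_a}\big),\qquad
\Phi_\mu(\xi)=P_\mu(\xi)-\tfrac12\|\xi\|^2 .
$$

**Lemma 6 (Local Expansion).** *Locally, $L=\frac12y^\top A(\mu)y+P_\mu(z)+\mathcal R$, where $A$ is smooth and positive definite. The remainder $\mathcal R$ is $C^2$ and vanishes together with its gradient at $\rho=0$. Its second derivatives are $O(\rho)$, and those of types $zz$, $z\mu$, $y\mu$ and $\mu\mu$ are $O(\tau)$.*

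**Lemma 7 (Local Convergence).** *Let $\mathbf w^\circ$ be a regular minimizer, and let $\eta_0\|\nabla^2L(\mathbf w^\circ)\|<1$. Every neighborhood $\mathcal V'$ of $\mathbf w^\circ$ contains a neighborhood $\mathcal V$ such that, for all $\eta\le\eta_0$, GD started in $\mathcal V$ stays in $\mathcal V'$ and converges to some $\mu_\infty\in\mathcal M$. For fixed $\eta$,*

$$
\rho_t=O(t^{-1}),\qquad \|y_t\|+\|\mu_t-\mu_\infty\|=O(t^{-2}).
$$

### 4.2 The Rescaled Dynamics

Call a trajectory *regular* if it converges to a regular minimizer $\mathbf w^*$ with $\eta\|\nabla^2L(\mathbf w^*)\|<1$.

**Lemma 8 (Convergence of the Profile).** *Along every regular trajectory, $\xi_t=\eta t\,z_t$ converges to a critical point $\xi_\infty$ of $\Phi_{\mu_\infty}$.*

**Lemma 9 (Unstable Profiles Are Avoided).** *For fixed $\eta$, the initializations of regular trajectories for which $\nabla^2\Phi_{\mu_\infty}(\xi_\infty)$ has a negative eigenvalue form a Lebesgue null set.*

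### 4.3 Main Theorem

**Theorem 10 (Self-Similar Convergence).** *Fix $\eta>0$ and any of the three models. Along every regular trajectory, the limits*

$$
U_i=\lim_{t\to\infty}\frac{\eta t}{2\pi}\,u_i(t)
$$

*exist. With $h$ and $g$ evaluated at the limiting minimizer,*

$$
\lim_{t\to\infty}(\eta t)^3L(\mathbf w(t))=\frac{4\pi^2}3\sum_ig_i\|U_i\|^2 .\tag{3}
$$

*Outside a null set of initializations, $(U_i)_{i\in I_a}$ is a stable critical point of $F_{h,g}$ for every cluster $I_a$.*

*Proof.* Lemma 7 gives $u_i=\hat u_i+O(t^{-2})$, so the limits exist by Lemma 8. Lemma 6 gives $L=P_{\mu_\infty}(z_t)+O(t^{-4})$. By Euler's identity, $3P_{\mu_\infty}(\xi_\infty)=\|\xi_\infty\|^2$, which proves (3). Finally, substituting $\hat u=2\pi U$ turns $\Phi_{\mu_\infty}$ into $4\pi^2$ times the sum of the cluster energies $F_{h,g}$. Apply Lemma 9. ∎

We call $U$ the *profile* of the trajectory.

## 5 Proof Overview: At Most Five Slow Neurons

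### 5.1 Case Study

Suppose that all students in a cluster have the same $h$ and $g$. A *$k$-simplex profile* places $k$ of them at the vertices of a regular simplex with center $0$ and circumradius $\lambda_kg/h^2$, and places the rest at $0$. It is a critical point for every $k\ge2$.

**Toy Case 1.** In (M1) with $m=1$ and two students of equal mass, $\lambda_2=\frac12$. This gives $\theta_i\sim\pi/(\eta t)$ and $L\sim\pi^2\|v\|^2/(6(\eta t)^3)$.

**Toy Case 2.** Let $k\ge3$, and vary each edge length of the simplex at rate $e_i+e_j$, where $e\ne0$ and $\sum_ie_i=0$. The second variation of the energy has the sign of $k(k-1)-2(k-2)^2$ (Appendix C.3). The symmetric profile is therefore unstable from $k=6$ onward.

These examples say nothing about irregular configurations or unequal masses. The next theorem covers both.

### 5.2 Classification

For a cluster $I$ with mass ratio $\chi=\max_ih_i/\min_ih_i$, we assume

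$$
d>\min\big\{|I|,\ 23(1+\lfloor\log_2\chi\rfloor)\big\}.\tag{4}
$$

For equal masses, $d\ge24$ suffices at every width.

**Theorem 11 (Stable Profiles).** *Suppose that $|I|\ge2$, that $g_i/h_i$ is constant, and that (4) holds. Let $U$ be a stable critical point of $F_{h,g}$, and put $S=\{i:U_i\neq0\}$. Then:*

1. *$2\le|S|\le5$, and the points $U_i$, $i\in S$, are affinely independent.*
2. *There are radii $s_i>s_0\ge0$ such that $\|U_i-U_j\|=s_i+s_j$ and $\|U_i\|=s_i+s_0$ for all distinct $i,j\in S$.*
3. *If the masses are equal, then $U$ is an $|S|$-simplex profile.*

Thus the balls around the slow students touch one another. They also touch a central ball around the teacher.

### 5.3 Main Theorems

**Theorem 12 (Five Slow Neurons).** *Consider any of the three models.*

*(a) Fix $\eta$. Outside a null set of initializations, every regular trajectory whose limit is balanced and satisfies (4) has a profile as in Theorem 11 in each cluster of size at least two. In each such cluster, $t\,\theta_i(t)$ has a positive limit for between two and five students and tends to zero for all others.*

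*(b) Let $\mathbf w^\circ$ be a balanced regular minimizer satisfying (4), and let $\epsilon>0$. There is a neighborhood $\mathcal V$ of $\mathbf w^\circ$ such that the following holds for each $\eta\le1/(2\|\nabla^2L(\mathbf w^\circ)\|)$ and almost every initialization. If the trajectory enters $\mathcal V$, then it is regular and its limit is within $\epsilon$ of $\mathbf w^\circ$. In each cluster of size at least two, its profile is within $\epsilon$ of a profile as in Theorem 11 for $\mathbf w^\circ$.*

**Theorem 13 (Random Initialization).** *Let $m=1$, $n\ge2$, $\delta\in(0,1)$ and $d\ge C\log(n/\delta)$. Draw $w_i(0)\sim\mathcal N(0,\sigma^2I)$ independently. Here $C$ and $c$ are absolute constants.*

*(a) In (M1), fix $\epsilon>0$. For all sufficiently small $\sigma$, and all $\eta$ sufficiently small given $\sigma$, the following holds with probability at least $1-\delta$. The trajectory is regular, its profile is within $\epsilon$ of a $k$-simplex profile for some $k\in\{2,3,4,5\}$, and*

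$$
\Big|\lim_{t\to\infty}\frac{n^2(\eta t)^3}{\|v\|^2}L(\mathbf w(t))-c_k\Big|\le\epsilon .
$$

*(b) In (M2), fix $\eta\le c/\|v\|$. For all sufficiently small $\sigma$, with probability at least $1-\delta$, the trajectory is regular and its profile satisfies the conclusions of Theorem 11 exactly.*

The smallness thresholds may depend on all the fixed parameters. We obtain them by compactness, so they are not explicit.

**Proposition 14 (Five Is Attained).** *Let $m=1$, $d\ge5$, $k\in\{3,4,5\}$ and $n\ge k$. In any of the three models, let $\mathbf w^\circ$ be a regular minimizer with identical students, and let $\eta\|\nabla^2L(\mathbf w^\circ)\|<1$. For every $\epsilon>0$, a nonempty open set of initializations gives regular trajectories whose profiles are within $\epsilon$ of a $k$-simplex profile.*

## Appendix A Self-Similar Convergence

### A.1 Proof of Lemma 6

Put $p_a=\sum_{i\in I_a}W_i-v_a$ and $R_a(x)=\sum_{i\in I_a}[W_i^\top x]_+-[v_a^\top x]_+$. By (1), $L=L_1+L_2$, where

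$$
L_1=\tfrac14\sum_a\|p_a\|^2+\sum_{a<a'}\mathbb E\,R_aR_{a'},
$$
$$
L_2=\frac1{2\pi}\sum_a\Big[\sum_{i<j\in I_a}N(W_i,W_j)-\sum_{i\in I_a}N(W_i,v_a)\Big].
$$

**The smooth part.** Angles between different clusters lie in $(0,\pi)$, so $L_1$ is smooth. If $\phi$ is positively homogeneous of degree one and smooth near $\bar v_a$, then Taylor's theorem and Euler's identity give

$$
\sum_{i\in I_a}\phi(W_i)-\phi(v_a)=\langle\nabla\phi(v_a),p_a\rangle+O(\|u\|^2).
$$

Apply this in both arguments of $\Upsilon$. We get

$$
L_1=\tfrac12p^\top Kp+O(\|p\|\|u\|^2+\|u\|^4),\qquad
p^\top Kp=\mathbb E\Big(\sum_ap_a^\top x\,\mathbf 1\{v_a^\top x>0\}\Big)^2 .
$$

The matrix $K$ is positive definite. Indeed, the hyperplanes $v_a^\perp$ are distinct, and the gradient of the function in parentheses jumps by $p_a$ across $v_a^\perp$.

On $\mathcal M$, the differential of $p$ is $\delta p_a=\sum_{i\in I_a}(\delta h_i\,\bar v_a+h_i\,\delta u_i)$. It is surjective, and its kernel is the sum of the tangent and slow spaces. Hence $p=D(\mu)y+O(\rho^2)$ with $D(\mu)$ invertible. Set $A=D^\top KD$.

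The smooth function $L_1-\frac12y^\top Ay$ is then $O(\|y\|\rho^2+\rho^4)$. By Taylor's theorem it is a combination, with smooth coefficients, of quartic monomials in $z$ and cubic monomials in $(z,y)$ containing a coordinate of $y$. Each such term satisfies the claimed derivative bounds.

**The cubic part.** Let $\psi=(\bar v_a+u_i)\wedge(\bar v_a+u_j)$ and $\beta=1+\langle u_i,u_j\rangle$. Then

$$
N(W_i,W_j)=h_ih_j\big(\|\psi\|-\beta\arctan(\|\psi\|/\beta)\big)=\gamma\,\|\psi\|^3 .
$$

The coefficient $\gamma$ is smooth and equals $h_ih_j/3$ on $\mathcal M$, because $(s-\arctan s)/s^3$ is analytic in $s^2$ with value $1/3$ at zero.

For $\psi_0=\bar v_a\wedge(\hat u_j-\hat u_i)$, we have $\|\psi_0\|=\|\hat u_i-\hat u_j\|$ and

$$
\psi-\psi_0=O(\tau),\qquad \partial_z(\psi-\psi_0)=O(\rho),\qquad \partial_\mu\psi,\ \partial_\mu\psi_0=O(\rho).
$$

The Hessian of $\|\cdot\|^3$ is Lipschitz and vanishes at zero. By the chain rule,

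$$
\gamma\|\psi\|^3-\tfrac13h_i(\mu)h_j(\mu)\|\psi_0\|^3
$$

therefore satisfies the claimed bounds. The teacher terms are handled in the same way, with $u_j=0$ and $h_j=\|v_a\|$. The leading terms add up to $P_\mu(z)$. ∎

### A.2 Proof of Lemma 7

In the coordinates $X=(\mu,z,y)$, one step of GD is

$$
X^+=X-\eta\,\Gamma(X)\nabla L(X)+\mathcal E\big(X,\eta\nabla L(X)\big).\tag{5}
$$

Here $\Gamma=\operatorname{diag}(\Gamma_0(\mu),I,I)+O(\rho)$ is the inverse metric. The function $\mathcal E$ is smooth and vanishes to second order in its second argument.

Integrating the bounds of Lemma 6 from $(\mu,0,0)$ gives

$$
\nabla_y\mathcal R=O(\rho^2),\qquad \nabla_z\mathcal R,\ \nabla_\mu\mathcal R=O(\rho\tau),\qquad \mathcal R=O(\rho^2\tau).
$$

In particular, $\nabla L=O(\tau)$. Uniformly in $\eta\le\eta_0$, we obtain

$$
\begin{aligned}
\mu^+&=\mu+O(\eta\rho\tau),\\
z^+&=z-\eta\nabla P_\mu(z)+O(\eta\rho\tau),\\
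y^+&=(I-\eta A(\mu))y+O(\eta\rho^2).
\end{aligned}\tag{6}
$$

The eigenvalues of $A(\mu)$ are the nonzero eigenvalues of the Hessian of the loss at $\mu$. Thus $\|I-\eta A\|\le1-c\eta$ near $\mathbf w^\circ$. By Lemma 5, $\langle z,\nabla P_\mu(z)\rangle=3P_\mu(z)\ge c\|z\|^3$. Therefore

$$
(\rho^+)^2\le\rho^2-c\eta\big(\|y\|^2+\|z\|^3\big)+O(\eta\rho^2\tau).
$$

As $\rho\to0$, we have $\rho^2\tau=o(\|y\|^2+\|z\|^3)$. Hence $\rho^+\le\rho-c'\eta\rho^2$ in a small neighborhood. While the iterates stay there,

$$
\rho_t\le(\rho_0^{-1}+c'\eta t)^{-1},\qquad \sum_t\eta\rho_t^2\le\rho_0/c' .
$$

So $\mu$ moves a total distance $O(\rho_0)$. For small enough $\mathcal V$, the iterates never leave the neighborhood, and they converge. The last line of (6) now gives $y_t=O(t^{-2})$, and the first line gives $\mu_t-\mu_\infty=O(t^{-2})$. ∎

### A.3 Proof of Lemma 8

Write $\Phi=\Phi_{\mu_\infty}$. By Lemma 7, $\xi_t$ is bounded. Since $\nabla P_\mu$ is homogeneous of degree two, (6) yields

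$$
\xi_{t+1}=\xi_t-t^{-1}\nabla\Phi(\xi_t)+O(t^{-2}).
$$

Let $G_t=\|\nabla\Phi(\xi_t)\|$. For large $t$, Taylor's theorem and Young's inequality give

$$
\Phi(\xi_{t+1})\le\Phi(\xi_t)-G_t^2/(2t)+O(t^{-3}).
$$

For a large enough constant $C$, the sequence $V_t=\Phi(\xi_t)+Ct^{-2}$ thus satisfies

$$
V_t-V_{t+1}\ge c\,t^{-1}(G_t+t^{-1})^2 .\tag{7}
$$

It decreases to a limit $V_\infty$.

The function $\Phi$ is $C^1$ and semialgebraic. The Łojasiewicz inequality (Kurdyka, 1998) states that, on a given compact set, there is $\vartheta\in[\frac12,1)$ such that $|\Phi-V_\infty|^\vartheta=O(\|\nabla\Phi\|)$ wherever $|\Phi-V_\infty|$ is small enough. Hence $(V_t-V_\infty)^\vartheta=O(G_t+t^{-1})$. By concavity and (7),

$$
(V_t-V_\infty)^{1-\vartheta}-(V_{t+1}-V_\infty)^{1-\vartheta}\ge c'\,t^{-1}(G_t+t^{-1})\ge c''\|\xi_{t+1}-\xi_t\| .
$$

Summing shows that $\xi_t$ converges and that $\sum_tG_t/t<\infty$. Its limit is therefore critical. ∎

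### A.4 Proof of Lemma 9

Fix a chart, a point $\mu^*$ satisfying the step size condition, and $\xi^*$ such that $\Lambda=\nabla^2\Phi_{\mu^*}(\xi^*)$ has a negative eigenvalue. Choose $\gamma>0$ so that all its negative eigenvalues are at most $-\gamma$. For an integer $N_0$ and a small convex neighborhood $\mathcal U$ of $(\mu^*,\xi^*)$, define the convex sets

$$
\mathcal C_t=\{X:(\mu,\eta tz)\in\mathcal U,\ \|y\|\le N_0t^{-2}\}.
$$

**Comparing two trajectories.** On $\mathcal C_t$ we have $\rho=O(t^{-1})$ and $\tau=O(t^{-2})$. Differentiating (5) and using Lemma 6 gives

$$
\begin{aligned}
\delta\mu^+&=\delta\mu+O(t^{-2})(\|\delta\mu\|+\|\delta z\|)+O(t^{-1})\|\delta y\|,\\
\delta z^+&=(I-\eta\nabla^2P_\mu(z))\delta z+O(t^{-2})(\|\delta\mu\|+\|\delta z\|)+O(t^{-1})\|\delta y\|,\\
\delta y^+&=(I-\eta A)\delta y+O(t^{-2})\|\delta\mu\|+O(t^{-1})(\|\delta z\|+\|\delta y\|).
\end{aligned}
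$$

Take two trajectories that lie in $\mathcal C_t$ for all $t\ge t_1$, and let $\Delta X$ be their difference. For small $\epsilon>0$, set

$$
\Theta=\Delta\mu/\epsilon,\qquad Z=t\,\Delta z,\qquad Y=t\,\Delta y .
$$

Note that $\eta\nabla^2P_\mu(z)=t^{-1}\nabla^2P_\mu(\eta tz)$. Choose $\mathcal U$ small and $t_1$ large, depending on $\epsilon$. Integrating the differential along the segment between the trajectories gives

$$
\begin{aligned}
\Theta^+&=\Theta+O(\epsilon/t)(\|\Theta\|+\|Z\|+\|Y\|),\\
Z^+&=(I-\Lambda/t)Z+O(1/t)(\epsilon\|\Theta\|+\epsilon\|Z\|+\|Y\|),\\
\|Y^+\|&\le(1-c)\|Y\|+O(1/t)(\|\Theta\|+\|Z\|),
\end{aligned}
$$

with constants independent of $\epsilon$.

Split $Z=Z_{\rm u}+Z_{\rm s}$ along the negative and nonnegative eigenspaces of $\Lambda$. Consider the cone

$$
\|Z_{\rm s}\|,\ \|\Theta\|,\ \|Y\|/\epsilon\ \le\ \|Z_{\rm u}\| .
$$

In this cone, $\|Z_{\rm u}^+\|\ge(1+(\gamma-C\epsilon)/t)\|Z_{\rm u}\|$. Both $\|Z_{\rm s}^+\|$ and $\|\Theta^+\|$ are at most $(1+C\epsilon/t)\|Z_{\rm u}\|$, and $\|Y^+\|\le\epsilon\|Z_{\rm u}\|$ for large $t$.

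If $\epsilon<\gamma/(2C)$, the cone is therefore invariant, and any nonzero $Z_{\rm u}$ in it grows without bound. But $Z$ is bounded, by the definition of $\mathcal C_t$. Thus the two states at time $t_1$ cannot differ only by a nonzero vector in the negative eigenspace. By Fubini's theorem, the Borel set of states at time $t_1$ whose trajectories remain in the sets $\mathcal C_t$ is null.

Countably many charts suffice. For each chart and each $N_0$, countably many neighborhoods $\mathcal U$ cover all the pairs $(\mu^*,\xi^*)$ above. By Lemmas 7 and 8, every trajectory in the statement therefore meets one of countably many null sets.

**Returning to time zero.** The GD map is real analytic on the open set where the vectors $w_i,v_a$ are pairwise linearly independent. The complement is algebraic of codimension at least $d-1\ge2$, so this set is connected and has full measure. The Jacobian determinant $\det(I-\eta\nabla^2L)$ is nonzero near $\mu^*$, and hence almost everywhere. It follows that preimages of null sets under any number of steps are null. ∎

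## Appendix B Classification of Stable Profiles

We prove Theorem 11.

### B.1 Preliminaries

The Hessian at $U=0$ is negative definite, so $k=|S|\ge2$. The restriction of $F_{h,g}$ to configurations supported on $S$ is exactly the energy of the subsystem $S$. Indeed, the pair terms involving a zero point cancel that point's contribution to $H$. Restriction preserves criticality and stability.

We may thus discard the zero points. After rescaling the masses, $U$ and the energy, we may assume

$$
\sum_ih_i=1,\qquad g_i=h_i,\qquad r_i:=\|U_i\|>0 .
$$

For $i\ne j$, define

$$
\ell_{ij}=\|U_i-U_j\|,\qquad B_{ij}=r_i+r_j-\ell_{ij},\qquad b=\sum_ih_ir_i-1,\qquad \omega_{ij}=b-B_{ij}.
$$

The triangle inequality gives $0\le B_{ij}\le2\min(r_i,r_j)$. We call $\omega_{ij}$ the *stress*.

**First-order condition.** Criticality says that $\sum_{j\ne i}h_j\ell_{ij}(U_i-U_j)-(r_i+1)U_i$ does not depend on $i$. Averaging with weights $h_i$ shows that its value is $-\sum_jh_jr_jU_j$. Equivalently,

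$$
\sum_{j\ne i}h_j\omega_{ij}(U_i-U_j)=0 .
$$

Put $q_{ij}=\langle U_i,U_i-U_j\rangle$. Centering and the last equation give

$$
\sum_{j\ne i}h_jq_{ij}=r_i^2,\qquad
\sum_{j\ne i}h_j\omega_{ij}q_{ij}=0,\qquad
\sum_{j\ne i}h_jB_{ij}q_{ij}=br_i^2 .\tag{8}
$$

Averaging the third identity gives $b\sum_ih_ir_i^2=\sum_{i<j}h_ih_jB_{ij}\ell_{ij}^2$. Hence $b\ge0$. By the law of cosines,

$$
q_{ij}=(r_i-B_{ij})\ell_{ij}+\tfrac12B_{ij}(2r_i-B_{ij})
=(r_i-B_{ij})(r_i+r_j)+\tfrac12B_{ij}^2 .\tag{9}
$$

**Second-order condition.** Let $\zeta$ be a variation with $\sum_ih_i\zeta_i=0$, and let dots denote first derivatives along $\zeta$. Centering gives

$$
\sum_{i<j}h_ih_j(r_i+r_j-b)\|\zeta_i-\zeta_j\|^2=\sum_ih_i(r_i+1)\|\zeta_i\|^2 .
$$

The stability condition can therefore be written as

$$
Q(\zeta)=\sum_{i<j}h_ih_j\omega_{ij}\|\zeta_i-\zeta_j\|^2+\sum_{i<j}h_ih_j\ell_{ij}\dot\ell_{ij}^2-\sum_ih_ir_i\dot r_i^2\ \ge0 .\tag{10}
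$$

When $\ell_{ij}=0$, we interpret $\dot\ell_{ij}$ and $q_{ij}/\ell_{ij}$ as zero.

### B.2 Step 1: There Is an Unused Dimension

Fix $i$ and take $\zeta_j=(\mathbf 1\{j=i\}-h_i)U_i$. Keep only the $i$th term of the last sum in (10), and divide by $h_i$. Using $b\ge0$ and (8),

$$
\begin{aligned}
0&\le\sum_{j\ne i}h_j\Big(\omega_{ij}r_i^2+\frac{q_{ij}^2}{\ell_{ij}}\Big)-(1-h_i)^2r_i^3\\
&\le\sum_{j\ne i}h_j\Big(B_{ij}(q_{ij}-r_i^2)+\frac{q_{ij}^2}{\ell_{ij}}-r_iq_{ij}\Big)+2h_ir_i^3 .
\end{aligned}
$$

By (9) and $q_{ij}/\ell_{ij}\le r_i$, the expression in the last parentheses equals

$$
\frac{q_{ij}}{\ell_{ij}}\cdot\frac{B_{ij}(2r_i-B_{ij})}2-B_{ij}r_i^2\ \le\ -\tfrac12r_iB_{ij}^2 .
$$

Consequently,

$$
\sum_{j\ne i}h_jB_{ij}^2\le4h_ir_i^2 .\tag{11}
$$

Let $c_{ij}=\langle\bar U_i,\bar U_j\rangle$. From $B_{ij}(r_i+r_j+\ell_{ij})=2r_ir_j(1+c_{ij})$, we get

$$
B_{ij}\ge\frac{r_ir_j(1+c_{ij})}{r_i+r_j}.
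$$

Consider a set $G$ of indices whose masses are within a factor two of one another. For $i,j\in G$, Cauchy–Schwarz gives

$$
\frac{h_j}{h_i}r_j^2+\frac{h_i}{h_j}r_i^2\ge\frac25(r_i+r_j)^2 .
$$

Divide (11) by $h_ir_i^2$ and sum over $i\in G$. Since $2\sum_{i<j\in G}c_{ij}\ge-|G|$, we obtain

$$
10|G|\ge\sum_{i<j\in G}(1+c_{ij})^2\ge\binom{|G|}2-|G| .
$$

Thus $|G|\le23$. Grouping the masses dyadically gives $k\le23(1+\lfloor\log_2\chi\rfloor)$. By (4), $k\le d-1$.

The centered points span at most $k-1$ dimensions. Hence some unit vector $e\in\mathbb R^{d-1}$ is orthogonal to all of them. Taking $\zeta_j=(\mathbf 1\{j=i\}-h_i)e$ in (10) gives

$$
\Omega_i:=\sum_{j\ne i}h_j\omega_{ij}\ge0\qquad\text{for every }i.\tag{12}
$$

### B.3 Step 2: Every Nonzero Point Has Norm Greater than $b$

Let $i$ minimize $r_i$, and write $r=r_i$. By (9), $r_j\ge r$ and $B_{ij}\le2r$,

$$
(B_{ij}-r)\big(q_{ij}-\tfrac12r^2\big)=-(B_{ij}-r)^2\big(r_j+\tfrac12(r-B_{ij})\big)\le-\tfrac12r(B_{ij}-r)^2 .
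$$

On the other hand, (8) gives

$$
\sum_{j\ne i}h_j(B_{ij}-r)\big(q_{ij}-\tfrac12r^2\big)=\tfrac12r^2\big((1+h_i)(b-r)+\Omega_i\big).
$$

Suppose that $b\ge r$. The right side is then nonnegative by (12), which forces $B_{ij}=r$ for all $j\neq i$. By (9), every $q_{ij}$ equals $r^2/2$. This contradicts the first identity of (8). Therefore $r_j>b$ for all $j$.

### B.4 Step 3: All Stresses Vanish

Substitute $B_{ij}=b-\omega_{ij}$ in (9):

$$
q_{ij}=(r_i-b)(r_i+r_j)+\tfrac12b^2+\tfrac12\omega_{ij}(\ell_{ij}+r_i+r_j-b).
$$

Insert this in the second identity of (8), multiply by $h_i/(r_i-b)$, and sum over $i$. The symmetry of $\omega$ gives

$$
\sum_ih_i\Omega_i\Big(2r_i+\frac{b^2}{2(r_i-b)}\Big)+\sum_{i\ne j}h_ih_j\,\omega_{ij}^2\,\frac{\ell_{ij}+r_i+r_j-b}{2(r_i-b)}=0 .
$$

By Steps 1 and 2, every term is nonnegative, and every $\omega_{ij}^2$ has a positive coefficient. Hence all stresses vanish. With $s_0=b/2$ and $s_i=r_i-b/2>s_0$, this says that $\ell_{ij}=s_i+s_j$. Part 2 follows.

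The Gram matrix is now

$$
\langle U_i,U_j\rangle=2s_i^2\,\mathbf 1\{i=j\}+\tfrac12b^2-(r_i-b)(r_j-b).\tag{13}
$$

It is a positive definite matrix minus a matrix of rank one, so its rank is at least $k-1$. Since the points are centered, they are affinely independent.

### B.5 Step 4: There Are at Most Five Balls

Assume $k\ge3$. Then $b>0$, because $B_{ij}=b=0$ would make three nonzero vectors point in pairwise opposite directions.

Multiply (13) by $h_j$ and sum over $j$. Since $\sum_jh_j(r_j-b)=1$, we get $s_i-2h_is_i^2=b(1+b)/2$. We also have $\sum_ih_is_i=1+b/2$. In terms of $\nu_i=4h_is_i-1$, these identities read

$$
1-\nu_i^2=4b(1+b)h_i,\qquad \sum_i\nu_i=4+2b-k .\tag{14}
$$

In particular, $|\nu_i|<1$. Summing the first identity gives $(1+2b)^2\le k+1$.

Let $e\in\mathbb R^k$ satisfy $\sum_ih_ie_i=0$. The edge lengths of a nondegenerate simplex can be varied independently, so some centered variation $\zeta$ has $\dot\ell_{ij}=e_i+e_j$. Every centered configuration satisfies

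$$
\sum_{i<j}h_ih_j(e_i+e_j)\ell_{ij}^2=\sum_ih_ie_ir_i^2 .
$$

Differentiating along $\zeta$ gives

$$
T:=\sum_{i<j}h_ih_j\ell_{ij}(e_i+e_j)^2=\sum_ih_ir_ie_i\dot r_i .
$$

Now use $\dot r_i^2\ge2e_i\dot r_i-e_i^2$ in (10). This yields $0\le Q(\zeta)\le\sum_ih_ir_ie_i^2-T$. Since $\ell_{ij}=s_i+s_j$, direct expansion gives

$$
T=\sum_ih_is_ie_i^2+\Big(1+\frac b2\Big)\sum_ih_ie_i^2-4\sum_ih_i^2s_ie_i^2 .
$$

Substituting $r_i=s_i+b/2$, we conclude that

$$
\sum_ih_i\nu_ie_i^2\ge0\qquad\text{whenever}\quad\sum_ih_ie_i=0 .\tag{15}
$$

Take $e_i=1/h_i$, $e_j=-1/h_j$, and all other coordinates zero. By (14) and (15),

$$
\frac{\nu_i}{1-\nu_i^2}+\frac{\nu_j}{1-\nu_j^2}\ge0 .
$$

The function $\nu/(1-\nu^2)$ is odd and strictly increasing on $(-1,1)$. Hence $\nu_i+\nu_j\ge0$ for all $i\ne j$, and so $\sum_i\nu_i\ge0$. Therefore

$$
k-3\le1+2b\le\sqrt{k+1},
$$

which forces $k\le5$. This proves part 1.

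### B.6 Step 5: Equal Masses

If $k=2$, then $U_1=-U_2$. Let $k\ge3$. By (14), all $|\nu_i|$ are equal. If some $\nu_i$ is negative, say $\nu_1$, the pairwise inequalities force all the others to equal $-\nu_1$. The vector $e=(k-1,-1,\dots,-1)$ then violates (15). Thus all $\nu_i$ are equal, and the simplex is regular.

In the original normalization, criticality of a regular simplex with circumradius $r$ and edge length $\ell$ says that $h^2k(\ell-r)=g$. Since $\ell=r\sqrt{2k/(k-1)}$, this gives $r=\lambda_kg/h^2$. ∎

## Appendix C Proofs of the Main Theorems

### C.1 Proof of Theorem 12

Part (a) combines Theorems 10 and 11.

For (b), Lemma 7 lets us choose $\mathcal V$, independently of $\eta$, so that the trajectory is regular and $\mu_\infty$ is as close to $\mathbf w^\circ$ as we wish. Critical points satisfy $3P_\mu(\xi)=\|\xi\|^2$, so Lemma 5 bounds them uniformly for $\mu$ near $\mathbf w^\circ$.

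The gradient and Hessian of $\Phi_\mu(\xi)$ in $\xi$ are jointly continuous in $(\mu,\xi)$. As $\mu\to\mathbf w^\circ$, every limit of stable critical points is therefore a stable critical point of $\Phi_{\mathbf w^\circ}$. Theorems 10 and 11 complete the proof. ∎

### C.2 Proof of Theorem 13

By rescaling, assume $\|v\|=1$. The initialization lemma of Xu and Du (2023) states that, for $d\ge C\log(n/\delta)$, with probability at least $1-\delta$,

$$
\tfrac12\sigma\sqrt d\le\|w_i(0)\|\le2\sigma\sqrt d,\qquad \pi/3\le\theta_i(0)\le2\pi/3\qquad\text{for all }i.\tag{16}
$$

We work on this event. The null sets in Theorem 12 have probability zero.

**Proof of (a).** We use the following consequence of the Phase 1 and Phase 2 theorems of Xu and Du. Fix a sufficiently small $\epsilon_2>0$, then take $\sigma$ sufficiently small, and then $\eta$. Under (16), there are times $T_1$ and $T_2=T_1+\lceil(n\eta)^{-1}\ln(1/(36\epsilon_2))\rceil$ such that:

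- $\|w_i(T_1)\|=O(\epsilon_2/n)$ for all $i$;
- $\theta_i(t)\le\epsilon_2$ and $0<h_i(t)\le2/n$ for all $i$ and $T_1\le t\le T_2$;
- $0\le1-\sum_ih_i(T_2)\le7\sqrt{\epsilon_2}$.

On $[T_1,T_2]$, equation (2) gives $\nabla_{w_i}L=\frac12(\sum_jw_j-v)+O(\epsilon_2)$. The leading term is the same for all students. Hence

$$
\|w_i(T_2)-w_j(T_2)\|=O\big(\epsilon_2\ln(1/\epsilon_2)/n\big).
$$

For small $\epsilon_2$, the point $\mathbf w(T_2)$ thus lies in any prescribed neighborhood of $\mathbf w^\circ=(v/n,\dots,v/n)$. This minimizer is balanced, with $h_i=1/n$ and $g_i=1/n^2$. Condition (4) holds because $d\ge24$ for large $C$. The claim follows from Theorem 12(b), part 3 of Theorem 11, and (3).

**Proof of (b).** In (M2), $\nabla_{w_i}L=\|w_i\|(I+\bar w_i\bar w_i^\top)\nabla_{W_i}L$. Let $M=\sum_j\|w_j\|^2$ and $\theta=\max_i\theta_i$. For $M\le2$ and small $\theta$, equation (2) gives

$$
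w_i^+=\|w_i\|\Big(\bar w_i+\frac\eta2(1-M)(\bar w_i+v)+O\big(\eta(M+\theta)\theta\big)\Big).
$$

With absolute constants, it follows that

$$
\|w_i^+\|=\|w_i\|\big(1+\eta(1-M)+O(\eta\theta)\big),\qquad
\theta^+\le\theta\big(1-\eta/4+C_1\eta(M+\theta)\big).\tag{17}
$$

*Alignment.* Fix a finite number of steps. As $\sigma\to0$, the rescaled iterates $w_i(t)/(\sigma\sqrt d)$ are approximated, uniformly under (16), by the dynamics without student–student terms. These dynamics have the form

$$
w^+=(1+O(\eta))\,w+\frac{\eta\,(\pi-\angle(w,v))}{2\pi}\|w\|\,v .
$$

They decrease every angle below any fixed positive constant in $O(1/\eta)$ steps. Afterwards, (17) applies with $M=0$. The angles then decay geometrically, and all norm ratios stay below an absolute constant $C_2$ for all time.

Fix a small absolute constant $c_1>0$. Given $\epsilon>0$, if $\sigma$ is small enough, the true trajectory therefore reaches a state with $\theta\le\epsilon$, $M\le c_1$ and norm ratios at most $2C_2$.

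*Growth.* While $M\le c_1$, equation (17) shows that $M$ grows geometrically and that $\theta$ contracts by the factor $1-\eta/8$. During this period, norm ratios change by a factor $1+O(\epsilon)$.

For the next $\lceil T/\eta\rceil$ steps, with $T$ fixed and $\epsilon$ small, we have $\theta\le\epsilon e^{O(T)}$ and

$$
|1-M^+|\le(1-c_1\eta)|1-M|+O(\eta\theta).
$$

Choose $T$ large and then $\epsilon$ small. The trajectory comes arbitrarily close to the compact set of regular minimizers with norm ratios at most $3C_2$.

*Convergence.* On this compact set, $\|\nabla^2L\|\le2$. Lemma 7 and a finite cover show that the trajectory is regular. Its limiting mass ratio is bounded by an absolute constant, so (4) holds for large $C$. Every regular minimizer of (M2) is balanced, and Theorem 12(a) applies. ∎

### C.3 Proof of Proposition 14

**Strict local minimality.** Rescale so that $h=g=1$. Let $U$ be a $k$-simplex profile supported on $S$, with radius $r=\lambda_k$ and edge length $\ell$.

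Let $\mathcal S_1$ be the space of centered configurations supported on $S$. The gradient of $F_{h,g}$ on the centered space maps $\mathcal S_1$ into itself. Indeed, at an index outside $S$, the unconstrained gradient is $-\sum_i\|U_i\|U_i$, which is also its average over all indices. The Hessian therefore preserves both $\mathcal S_1$ and its orthogonal complement $\mathcal S_2$. The latter consists of the centered variations that are constant on $S$.

Put $\Xi=\sum_{i\in S}(rI+U_iU_i^\top/r)$. If $\zeta\in\mathcal S_2$ equals $\zeta_0$ on $S$, then $\sum_{j\notin S}\zeta_j=-k\zeta_0$. The Hessian form is

$$
\sum_{j\notin S}(\zeta_0-\zeta_j)^\top\Xi(\zeta_0-\zeta_j)-n\,\zeta_0^\top\Xi\zeta_0-\|\zeta\|^2=\sum_{i=1}^n\zeta_i^\top(\Xi-I)\zeta_i .
$$

This is positive definite, since $\Xi\succeq k\lambda_kI$ and $k\lambda_k>1$ for $k\ge3$.

On $\mathcal S_1$, the stresses vanish, and the Hessian form is $\ell\sum_{i<j}\dot\ell_{ij}^2-kr\sum_i\dot r_i^2$. Decompose the edge variations orthogonally as

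$$
\dot\ell_{ij}=\beta+e_i+e_j+f_{ij},\qquad \sum_ie_i=0,\qquad \sum_{j\ne i}f_{ij}=0 .
$$

Differentiating $kr_i^2=\sum_j\ell_{ij}^2-\frac1k\sum_{j<j'}\ell_{jj'}^2$ gives $kr\dot r_i=\ell\big(\frac{k-1}2\beta+(k-2)e_i\big)$. The form therefore equals

$$
\frac{\ell(k-1)}2\Big(k-\frac{\ell(k-1)}{2r}\Big)\beta^2+\ell(k-2)\Big(1-\frac{\ell(k-2)}{kr}\Big)\|e\|^2+\ell\sum_{i<j}f_{ij}^2 .
$$

The first coefficient is positive because $\ell<2r$. The second has the sign of $k(k-1)-2(k-2)^2$, which is positive for $k=3,4,5$. The kernel thus consists exactly of infinitesimal rotations.

Let $\mathcal O$ be the rotation orbit of this profile in the $\xi$ coordinates. We have shown that $\mathcal O$ is a compact nondegenerate manifold of local minima of $\Phi_{\mathbf w^\circ}$.

**Attraction.** Fix $\xi^*\in\mathcal O$ and a small $\epsilon>0$. On the shell $\epsilon/2\le\operatorname{dist}(\xi,\mathcal O)\le\epsilon$, the function $\Phi_{\mathbf w^\circ}$ exceeds $\Phi_{\mathbf w^\circ}(\xi^*)$ by a fixed positive amount.

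Label the initial time by a large integer $t_0$. This does not change the profile. Consider the open set of initial states

$$
\|\mu-\mathbf w^\circ\|<t_0^{-1},\qquad \|\eta t_0z-\xi^*\|<t_0^{-1},\qquad \|y\|<t_0^{-2}.
$$

For these states, the estimates of Appendix A.2 and inequality (7) hold for all $t\ge t_0$, with constants independent of $t_0$. Consequently, $\mu_\infty-\mathbf w^\circ=O(1/t_0)$, every step of $\xi_t$ has length $O(1/t_0)$, and

$$
\Phi_{\mathbf w^\circ}(\xi_t)\le\Phi_{\mathbf w^\circ}(\xi^*)+O(1/t_0).
$$

For large $t_0$, the sequence $\xi_t$ can neither enter the shell nor step across it. Its limit is therefore within $\epsilon$ of $\mathcal O$. Since $\epsilon$ is arbitrary and the profile depends continuously on $(\mu_\infty,\xi_\infty)$, the proposition follows. ∎
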